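# An Attainable Variance Bound for Hyperbolic Quantile Estimation When Inefficiency Is Independent of the Input-Output Mix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyperbolic α-quantile estimator of Wheelock and Wilson is root-*n* consistent for any fixed number *d* of inputs and outputs. This paper determines how far its asymptotic variance can be reduced when inefficiency is independent of the input-output mix, a condition built into their bootstrap. The order α ∈ [1/2, 1) is fixed and the quantile is regular. The unknown density of inefficiency has finite mean, bounded variation, and a jump at the frontier. We give a minimax lower bound that holds even if the frontier is known. We then show that the original estimator, evaluated at a data-driven order, attains this bound for every free-disposal technology, provided that *d* = *o*(log *n*) and the mixes are bounded in probability. At α = 0.9 the bound can be as low as 44 percent of the original variance, and no lower. The condition on *d* is sharp. For every *c* > 0 and *d* ≥ *c* log *n*, there are models with bounded mixes in which the bound lies strictly below the original variance, yet no estimator improves on the original one.

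*JEL* classification nos.: C13, C14, D24. Keywords: efficiency, quantile estimation, partial frontier, minimax bound.

## 1 Introduction

Regulators and managers often judge a producer against a benchmark estimated from other producers. The natural benchmark is the production frontier, but it is hard to estimate. With $d$ inputs and outputs, the free-disposal hull (FDH) of $n$ observations converges at rate $n^{-1/d}$. Aragon et al. (2005) and Daouia and Simar (2007) therefore replaced the frontier by a conditional quantile. Wheelock and Wilson (2007), hereafter WW, introduced an unconditional quantile measured along a hyperbolic path. Their estimator is root-$n$ consistent and asymptotically normal. Bruffaerts et al. (2013) derived its influence function and breakdown point.

The WW estimator is a sample quantile, so it is asymptotically efficient when the distribution of the data is unrestricted (see van der Vaart, 1998, chapter 25). For inference, however, WW use more structure. Their bootstrap projects each producer onto the estimated benchmark and moves it away again by an independent random amount. Such a scheme treats inefficiency as independent of the input-output mix.[^1] This *homogeneity* condition is familiar from Simar and Wilson (1998), but the WW point estimator makes no use of it.

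If the frontier were known, homogeneity would be easy to use. Every observed inefficiency could be combined with every observed mix, giving $n^2$ producers in place of $n$. Støve and Tjøstheim (2012) and Escanciano and Jacho-Chávez (2012) use this device in mean regression. The difficulty is that the frontier must be estimated. Standard two-step theory asks for a first-step error of smaller order than $n^{-1/4}$ (e.g., Chernozhukov et al., 2018), which FDH does not deliver once $d\ge4$. Kneip et al. (2015) show that the bias of FDH scores invalidates the usual central limit theorem for their mean.

The closest positive results concern one-sided regression with a single covariate. Reiß and Selk (2017) estimate linear functionals of the boundary efficiently when the errors are exponential. Drees et al. (2019) show that residuals can replace true errors, and obtain a test of independence. They assume an equidistant design and a boundary with Hölder exponent above one. When the error density jumps, such a boundary can be estimated faster than $n^{-1/2}$.

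In this paper we show that, when the density of inefficiency jumps at the frontier, slow estimation of the frontier costs nothing to first order. Under the assumptions of Section 3.1, we obtain three results.

- An adjusted WW estimator has the variance that would be available with a known frontier. It needs no smoothness or convexity of the technology, no smoothness of the distribution of mixes, and no parametric model for inefficiency. It works in every fixed dimension, and for $d=o(\log n)$.
- No estimator has smaller local minimax risk, even if it is told the frontier.
- If $d$ is of order $\log n$ or larger, there are homogeneous models in which the WW estimator cannot be improved at all.

The method does not remove the errors of the estimated frontier. It makes their distribution nearly the same in the groups of producers being compared. The idea is borrowed from the cross-relation method of blind channel identification (Xu et al., 1995). What is new is that a jump at the frontier allows the matching to be done in a shrinking neighborhood of the frontier, where sampling error is $o_p(n^{-1/2})$, and that the match then extends to the whole distribution. As a by-product we obtain an asymptotically distribution-free test of homogeneity in any fixed dimension, a problem raised by Wilson (2003).

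Section 2 describes the obstacles to a plug-in approach. Section 3 gives the model, the estimator and an example. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

[^1]: A producer's log quantile score is its true log inefficiency minus a gap that depends only on its mix. Suppose the score is independent of the mix, and that producers of every mix come arbitrarily close to the frontier. Then the gap must be constant, so true inefficiency is also independent of the mix. The asymptotic theorems of WW do not assume homogeneity.

## 2 Problems with Plug-in Estimators

For positive inputs $x\in\mathbb R^p$ and outputs $y\in\mathbb R^q$, put $z=(-\log x,\log y)\in\mathbb R^d$, where $d=p+q\ge2$. The hyperbolic path $(\gamma^{-1}x,\gamma y)$ becomes the line $z+t\mathbf 1$ with $t=\log\gamma$. Write $z=w+t\mathbf 1$, where the coordinates of $w$ sum to zero. We call $w$ the *mix*. It identifies the path, and so reflects size as well as proportions. Throughout, $\|\cdot\|$ is the maximum norm.

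In these coordinates the production set $\mathcal P$ is a closed, nonempty, proper subset of $\mathbb R^d$. We assume free disposal: $z'\le z\in\mathcal P$ implies $z'\in\mathcal P$. The frontier
$$\varphi(w)=\max\{t: w+t\mathbf 1\in\mathcal P\}$$
is then finite, and
$$|\varphi(w)-\varphi(w')|\le\|w-w'\|.\tag{2.1}$$
An observation is $Z_i=W_i+T_i\mathbf 1\in\mathcal P$. Its inefficiency $U_i=\varphi(W_i)-T_i\ge0$ is the logarithm of its hyperbolic distance to the frontier.

Fix a point of interest $z_0$ and an order $\alpha\in[1/2,1)$, and put $\tau=1-\alpha$. Define
$$c(w)=\max_j(z_{0j}-w_j),\qquad Q_i=\min_j(Z_{ij}-z_{0j})=\varphi(W_i)-c(W_i)-U_i .$$
Then $G(t)=\Pr(Q\ge t)$ is the probability that a producer dominates $z_0+t\mathbf 1$. Let $\widehat G$ be its empirical counterpart. The logarithms of the WW distance function and of its estimator are
$$\theta=\sup\{t:G(t)>\tau\},\qquad \widehat\theta(\tau)=\sup\{t:\widehat G(t)>\tau\}.$$
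The asymptotic variance of $\widehat\theta(\tau)$ is $\tau(1-\tau)/g(\theta)^2$, where $g$ is the density of $Q$.

Let $b_i=\varphi(W_i)-c(W_i)-\theta$, so that $Q_i\ge\theta$ exactly when $U_i\le b_i$. Let $F$ be the distribution function of $U$, and put $S(u)=\Pr(b\ge u)$. Under homogeneity and with $\varphi$ known, $G(\theta)$ could be estimated by the Mann–Whitney statistic $n^{-2}\sum_{i,j}1\{U_j\le b_i\}$. Its asymptotic variance is
$$V=\operatorname{Var}F(b)+\operatorname{Var}S(U).\tag{2.2}$$

Replacing $\varphi$ by an estimate $\psi$ with error $\zeta=\psi-\varphi$ raises two problems.

1. The event $U_j\le b_i$ becomes $U_j+\zeta(W_j)\le b_i+\zeta(W_i)$. The distribution of $\zeta(W)$ varies with the local slope of the frontier and the local density of mixes. The two errors therefore need not cancel on average, and each may be far larger than $n^{-1/2}$.
2. The residuals have distribution $F$ convolved with the unknown distribution of $\zeta(W)$. Since $F$ is also unknown, there is no known error law from which to compute a correction.

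## 3 Quantile Estimation under Homogeneity

### 3.1 The Statistical Model

The population, the dimension and the point $z_0$ may depend on $n$. The constant $B$ below does not.

**Assumption 3.1.** *The observations are independent and identically distributed, and $U$ is independent of $W$.*

**Assumption 3.2.** *$E(U)\le B$, and $U$ has a right-continuous density $f$ whose total variation on $\mathbb R$ is at most $B$. Moreover $f(0)\ge1/B$, and the variation of $f$ on $(0,1/B]$ is at most $f(0)/2$.*

**Assumption 3.3.** *The density $g(t)=E f(\varphi(W)-c(W)-t)$ satisfies $g(\theta)\ge1/B$, and $g(\theta+x_n)-g(\theta)\to0$ whenever $x_n\to0$.*

**Assumption 3.4.** *$d=o(\log n)$ and $\|W\|=O_p(1)$.*

Assumption 3.2 corresponds to the requirement in WW that the density be positive at the frontier. It holds, for some $B$, for any fixed density of bounded variation with finite mean and $f(0+)>0$. The exponential, half-normal and uniform densities are examples. For a fixed population, Assumption 3.3 says that $g$ is positive and continuous at $\theta$, and Assumption 3.4 is automatic.

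### 3.2 An Aligned Hyperbolic Estimator

For a function $A$ and a measure $\lambda$, write $(A*\lambda)(r)=\int A(r-s)\,\lambda(ds)$. Set
$$n_0=\lceil n^{1/2}\rceil,\qquad K=\lceil n^{1/4}\rceil,\qquad \delta=n^{-1/(8d)},\qquad \eta=\delta^{1/8},\qquad L=\lceil\eta^{-2}\rceil .$$
Assumption 3.4 gives $\delta\to0$. The estimator is computed as follows.

**[1]** From the first $n_0$ observations, the *pilot sample*, compute the WW estimate $\check\theta$ and the raised FDH frontier
$$\psi(w)=\delta+\max_{i\le n_0}\min_j(Z_{ij}-w_j).$$

**[2]** Let $I$ be the set of $i>n_0$ for which at least $K$ pilot mixes lie within $\delta/3$ of $W_i$. For $i\in I$, put $R_i=\psi(W_i)-T_i$. For nonempty $J\subset I$, let $\widehat F_J$ be the empirical distribution function of $(R_i)_{i\in J}$.

**[3]** For $i\in I$, let $v_i$ be the point of $\{0,\eta,\dots,L\eta\}$ nearest to $\psi(W_i)-c(W_i)-\check\theta$. Form the groups $I_v=\{i\in I:v_i=v\}$.

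**[4]** For each nonempty group $J$, choose probability measures $\lambda,\lambda'$ on $\{k\delta/n:0\le k\le n\}$ that minimize
$$\max_{0\le k\le2n}\big|(\widehat F_J*\lambda-\widehat F_I*\lambda')(k\delta/n)\big|.$$
This is a linear program, and ties may be broken lexicographically. Put $\Delta_J=\widehat F_J*\lambda-\widehat F_I*\lambda'$.

**[5]** Compute $D=\sum_v(|I_v|/n)\,\Delta_{I_v}(v)$, summing over nonempty groups. Let $\bar D$ be $D$ truncated to $[-n^{-1/3},n^{-1/3}]$, and set
$$\widetilde\theta=\widehat\theta(\tau+\bar D).$$

Thus $\widetilde\theta$ is the WW estimator at order $\alpha-\bar D$. It always lies between the WW estimators of orders $\alpha\pm n^{-1/3}$, and it identifies peers in the same way.

Step [4] is the essential one. Let $\nu_J$ and $\nu_I$ be the distributions of the frontier error in the two sets. The residuals then have distributions $F*\nu_J$ and $F*\nu_I$. These become equal if each is convolved with the other's error distribution. Step [4] looks for any pair of convolutions that produces equality on $[0,2\delta]$. It need not recover $\nu_J$, $\nu_I$ or $F$.

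### 3.3 A Simple Illustration

Take $p=q=1$ and the technology $y\le x$, so that $\varphi=0$. Let $W=(\omega,-\omega)$ with $\omega$ uniform on $[-1,1]$, and let $U$ be uniform on $[0,1]$. Put $\ell=\sqrt{2\tau}$, and let $z_0$ have mix $(\omega_0,-\omega_0)$ with $|\omega_0|\le1-\ell$. Then
$$b=\ell-|\omega-\omega_0|,\qquad F(b)=b_+,\qquad S(U)=(\ell-U)_+,\qquad g(\theta)=\ell,$$
and
$$V=\tfrac23\ell^3-2\tau^2=\tfrac{4\sqrt2}{3}\tau^{3/2}-2\tau^2.\tag{3.1}$$
The ratio $V/(\tau(1-\tau))$ is about 0.44 at $\alpha=0.9$, 0.34 at $\alpha=0.95$, and 0.17 at $\alpha=0.99$.

The gain can be larger when two producers are compared. Take two such points whose values of $\omega_0$ differ by $\rho\in(0,\ell]$. The difference of their WW estimators has asymptotic variance
$$(\ell\rho-\rho^2/4)/\ell^2\ge3\rho/(4\ell).$$
In the expansion of Theorem 4.1 below, the terms $S(U)$ cancel from the difference. The aligned estimators therefore give asymptotic variance
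$$E(b_+-b'_+)^2/\ell^2\le\rho^2(\ell+\rho/2)/\ell^2\le3\rho^2/(2\ell).$$
The ratio of the two variances is at most $2\rho$, which is small for producers of similar size.

## 4 Asymptotic Results

**Theorem 4.1.** *Under Assumptions 3.1–3.4,*
$$\widetilde\theta-\theta=\frac1{n\,g(\theta)}\sum_{i=1}^n\big[F(b_i)+S(U_i)-2\tau\big]+o_p(n^{-1/2}),$$
*and $\sqrt n\,g(\theta)(\widetilde\theta-\theta)/\sqrt V\xrightarrow{d}N(0,1)$.*

The theorem holds along every sequence of populations satisfying the assumptions, so it is not a superefficiency phenomenon. To state lower bounds, let $\mathcal C=(\mathcal C_n)$ be a sequence of classes of populations. Define
$$\mathcal R(\mathcal C)=\sup_{M>0}\ \liminf_{n\to\infty}\ \inf_{\theta^*}\ \sup_{P\in\mathcal C_n}E_P\min\{M,\ n(\theta^*-\theta(P))^2\},$$
where the infimum is over all estimators, including those that use knowledge of $\mathcal C_n$.

**Theorem 4.2.** *Let $P_0$ and $z_0$ be fixed and satisfy Assumptions 3.1–3.3. Let $\mathcal C_n$ consist of the populations that have the same production set as $P_0$ and have density*
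$$\Big[1+\frac{h}{\sqrt n}\big(F(b)-\tau\big)\Big]\Big[1+\frac{h}{\sqrt n}\big(S(U)-\tau\big)\Big],\qquad |h|\le\log n,$$
*with respect to $P_0$. Every sequence from these classes satisfies Assumptions 3.1–3.4 for large $n$, with a common constant. Moreover*
$$\mathcal R(\mathcal C)=V/g(\theta)^2,$$
*where the right-hand side is evaluated at $P_0$, and $\widetilde\theta$ attains this value.*

The frontier is known in Theorem 4.2, while $\widetilde\theta$ does not use it. Combining the two theorems with the variance bounds of Birnbaum and Klose (1957) gives the largest improvement that homogeneity permits.

**Corollary 4.1.** *Under Assumptions 3.1–3.3, the ratio of $V/g(\theta)^2$ to the asymptotic variance of the WW estimator satisfies*
$$\frac{\frac{4\sqrt2}{3}\sqrt{1-\alpha}-2(1-\alpha)}{\alpha}\ \le\ \frac{V}{\tau(1-\tau)}\ \le\ 1 .$$
*The population of Section 3.3 attains the lower bound.*

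The next result shows that $d=o(\log n)$ cannot be relaxed.

**Theorem 4.3.** *Let $c_0>0$ and $d_n\ge c_0\log n$. There are constants $B$, $g_*>0$ and $V_*<\tau(1-\tau)$, and classes $\mathcal C_n$ in dimension $d_n$, with the following properties.*

*(i) Inefficiency is standard exponential. The distribution of $W$ is the same throughout $\mathcal C_n$, and $\|W\|\le B$.*

*(ii) Every sequence $P_n\in\mathcal C_n$ satisfies Assumptions 3.1–3.3 for large $n$, with $g(\theta)\to g_*$ and $V\to V_*$.*

*(iii) $\mathcal R(\mathcal C)=\tau(1-\tau)/g_*^2$, and the WW estimator attains this value.*

In these classes only the frontier is unknown. The mixes are discrete and rarely repeat, as in the examples with many strata of Robins and Ritov (1997). The curse of dimensionality thus returns at $d\asymp\log n$, in the variance rather than the rate.

Finally, the construction supplies confidence intervals that need no estimate of $g$, and a check on Assumption 3.1. Put $S_I(u)=|I|^{-1}\sum_{i\in I}1\{u\le v_i\}$ and
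$$\widehat V=|I|^{-1}\sum_{i\in I}\big[\widehat F_I(v_i)^2+S_I(R_i)^2\big]-2\tau^2 .$$

**Corollary 4.2.** *(i) Under Assumptions 3.1–3.4, for $x>0$ the interval with endpoints $\widehat\theta\big(\tau+\bar D\pm x(\widehat V_+/n)^{1/2}\big)$ covers $\theta$ with probability tending to $\Pr(|N(0,1)|\le x)$.*

*(ii) Let $A$ be a prespecified set of mixes whose probability is bounded away from 0 and 1. Apply step [4] to $J=\{i\in I:W_i\in A\}$. Under Assumptions 3.1, 3.2 and 3.4, the statistic*
$$\Big(\frac{|J|\,|I|}{|I|-|J|}\Big)^{1/2}\sup_r|\Delta_J(r)|$$
*differs by $o_p(1)$ from the two-sample Kolmogorov–Smirnov statistic computed from the true inefficiencies in $J$ and $I\setminus J$. It therefore converges to the Kolmogorov distribution.*

An $o_p(1)$ difference remains $o_p(1)$ under contiguous alternatives. Against those alternatives, the test has the same limiting power as the test based on true inefficiencies.

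## 5 Summary and Conclusions

When inefficiency is independent of the mix and its density jumps at the frontier, the factor $\alpha(1-\alpha)$ in the variance of the hyperbolic quantile estimator can be replaced by $V$, and by nothing smaller. Under the regularity conditions of Section 3.1, a data-driven change in $\alpha$ achieves this for $d=o(\log n)$. Beyond that range, the improvement can be impossible.

The results are asymptotic and concern a given point, or finitely many points. The tuning constants were chosen to shorten the proofs, and $\delta$ decreases slowly. Nothing here guarantees a gain in a sample as small as the 44 offices studied by WW. Homogeneity is also a real restriction. If it fails, the truncation in step [5] keeps $\widetilde\theta$ consistent for a unique quantile of a fixed population, but the root-$n$ rate is no longer guaranteed.

## A Appendix

Below, $C$ denotes constants that depend only on $B$. Assumptions 3.1 and 3.2 imply that $f\le B$, $g\le B$, and $EF(b)=ES(U)=G(\theta)=\tau$. We take $n$ large enough that $2\delta\le1/B$ wherever $\delta$ is used.

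The first lemma follows the argument of Ghosh (1971).

**Lemma A.1.** *Under Assumptions 3.1–3.3, for any random $\tau_n=\tau+O_p(n^{-1/2})$,*
$$\widehat\theta(\tau_n)-\theta=[\widehat G(\theta)-\tau_n]/g(\theta)+o_p(n^{-1/2}).$$

*Proof.* Let $Y_n=\sqrt n[\widehat G(\theta)-\tau_n]/g(\theta)$, which is $O_p(1)$. For fixed $x$, the increment $\widehat G(\theta+x/\sqrt n)-\widehat G(\theta)$ has mean $-g(\theta)x/\sqrt n+o(n^{-1/2})$ and variance at most $B|x|n^{-3/2}$. Hence
$$\sqrt n\,[\widehat G(\theta+x/\sqrt n)-\tau_n]=g(\theta)(Y_n-x)+o_p(1).$$
Apply this on a finite grid of mesh $\epsilon$ in a long interval. With probability as close to one as desired, the left side is positive at grid points $x\le Y_n-\epsilon$ and negative at grid points $x\ge Y_n+\epsilon$, and both kinds of point exist. Since $\widehat G$ is non-increasing, it follows that $|\sqrt n(\widehat\theta(\tau_n)-\theta)-Y_n|\le2\epsilon$. □

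The next lemma shows how a jump carries a match near the frontier to the whole line.

**Lemma A.2.** *Under Assumption 3.2, let $\sigma$ be a finite signed measure on $[0,2\delta]$ with total mass zero. Then*
$$\sup_{r\in\mathbb R}|F*\sigma(r)|\le2B^2\sup_{0\le r\le2\delta}|F*\sigma(r)|.$$

*Proof.* Put $\Gamma(r)=\int(r-s)_+\,\sigma(ds)$. This function is continuous and vanishes for $r\le0$. It is constant for $r\ge2\delta$, because $\sigma$ has mass zero. So $|\Gamma|$ attains its maximum $\Gamma^*$ at some $r^*\in[0,2\delta]$.

We have $F(r)=\int(r-u)_+\,df(u)$, where the signed measure $df$ has an atom $f(0)$ at zero. By Fubini's theorem, for $r\ge0$,
$$F*\sigma(r)=f(0)\Gamma(r)+\int_{(0,r]}\Gamma(r-u)\,df(u).$$
Therefore $\sup|F*\sigma|\le B\Gamma^*$. At $r=r^*$ the integral is at most $f(0)\Gamma^*/2$ in absolute value, so $|F*\sigma(r^*)|\ge\Gamma^*/(2B)$. □

In the next two lemmas, $R_i=U_i+\zeta_i$, where the $\zeta_i\in[0,\delta]$ are constants and the $U_i$ are independent with a distribution $F$ satisfying Assumption 3.2. For a set $J$ of $m$ indices, define
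$$e_J(r)=\frac1m\sum_{i\in J}\big[1\{R_i\le r\}-F(r-\zeta_i)\big],\qquad e^0_J(r)=\frac1m\sum_{i\in J}\big[1\{U_i\le r\}-F(r)\big].$$
Put $a_m=m^{-1/2}(\delta+1/m)^{1/4}$, which decreases in $m$.

**Lemma A.3.** *Both*
$$\sup_{r\le2\delta}|e_J(r)|\qquad\text{and}\qquad\sup_{r\in\mathbb R,\ 0\le x\le\delta}|e_J(r-x)-e_J^0(r)|$$
*have expectation at most $Ca_m$.*

*Proof.* For each integer $k$, let $N_k$ be the number of $R_i$ in $(k\delta,(k+1)\delta]$. Put $p_k=EN_k$, so that $p_k\le B\delta m$ and $\sum_kp_k=m$. Let $O_k$ be the supremum of $m|e_J(r)-e_J(k\delta)|$ over that interval.

Symmetrize with independent random signs (van der Vaart and Wellner, 1996, section 2.3). Given the data, the symmetrized process is a simple random walk with $N_k$ steps. Doob's $L^4$ inequality gives
$$EO_k^4\le C\,EN_k^2\le C(p_k+p_k^2).$$
Summing over $k$ gives $E\max_kO_k^4\le C(m+\delta m^2)$. The same bound holds for the oscillations of $e_J^0$.

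Next, $m[e_J^0(k\delta)-e_J(k\delta)]$ is the centered sum of the independent indicators $1\{k\delta-\zeta_i<U_i\le k\delta\}$. Their total mean is at most $p'_k=m[F(k\delta)-F((k-1)\delta)]$, so the fourth moment of the sum is at most $p'_k+3(p'_k)^2$. These bounds also sum to at most $C(m+\delta m^2)$.

Since $e_J$ vanishes on $(-\infty,0]$, each supremum in the lemma, multiplied by $m$, is at most a constant times the sum of these three maxima over $k$. The result follows from Jensen's inequality, because $(m+\delta m^2)^{1/4}/m=a_m$. □

**Lemma A.4.** *Let $J\subset I$ with $|J|=m\ge1$ and $|I|\le n$. Then the function $\Delta_J$ of step [4] satisfies*
$$E\sup_r\big|\Delta_J(r)-[e_J^0(r)-e_I^0(r)]\big|\le Ca_m .$$

*Proof.* Let $\nu_J$ and $\nu_I$ be the empirical distributions of the $\zeta_i$ in $J$ and $I$. For any probability measures $\lambda,\lambda'$ on $[0,\delta]$,
$$\widehat F_J*\lambda-\widehat F_I*\lambda'=F*\sigma+e_J*\lambda-e_I*\lambda',\qquad\sigma=\nu_J*\lambda-\nu_I*\lambda'.\tag{A.1}$$
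Put $\epsilon=\sup_{r\le2\delta}|e_J(r)|+\sup_{r\le2\delta}|e_I(r)|$. On $[0,2\delta]$, the last two terms of (A.1) together contribute at most $\epsilon$ in absolute value.

The choice $\lambda=\nu_I$, $\lambda'=\nu_J$ gives $\sigma=0$. Rounding these two measures to the grid changes $F*\sigma$ by at most $2B\delta/n$. The minimum in step [4] is therefore at most $\epsilon+2B\delta/n$.

For the minimizing pair, (A.1) now gives $|F*\sigma|\le2\epsilon+2B\delta/n$ at the grid points of $[0,2\delta]$. Since $F*\sigma$ is Lipschitz with constant $2B$, we have $|F*\sigma|\le2\epsilon+4B\delta/n$ on all of $[0,2\delta]$. The measure $\sigma$ lives on $[0,2\delta]$ and has mass zero. Lemma A.2 yields
$$\sup_{\mathbb R}|F*\sigma|\le C(\epsilon+\delta/n).$$
By Lemma A.3, the right side has expectation at most $Ca_m$.

Finally, whatever $\lambda$ is chosen, $\sup|e_J*\lambda-e_J^0|$ is at most the second supremum in Lemma A.3. The same holds for $I$ and $\lambda'$. Substitution in (A.1) completes the proof. □

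**Lemma A.5.** *Under Assumptions 3.1, 3.2 and 3.4, $|I|/n\xrightarrow{p}1$. With probability tending to one, $\zeta_i=\psi(W_i)-\varphi(W_i)$ lies in $[0,\delta]$ for every $i\in I$.*

*Proof.* Fix $M\ge1$ and partition $[-M,M]^d$ into at most $(7M/\delta)^d=n^{1/8+o(1)}$ cubes of side at most $\delta/3$. Consider a cube to which $W$ gives probability $\pi$. The probability that a new mix falls in this cube while fewer than $K$ pilot mixes do is at most $2K/n_0$. This is immediate if $n_0\pi<2K$, and otherwise follows from Chebyshev's inequality. Hence, for $i>n_0$,
$$\Pr(i\notin I)\le\Pr(\|W\|>M)+n^{-1/8+o(1)}.$$
Letting $M$ grow proves the first claim.

Free disposal gives $\psi\le\varphi+\delta$. Suppose that a pilot observation $k$ has $\|W_k-w\|\le\delta/3$ and $U_k\le\delta/3$. Then (2.1) gives
$$\psi(w)\ge\delta+T_k-\delta/3\ge\varphi(w).$$
Assumption 3.2 implies $F(\delta/3)\ge\delta/(6B)$. Given all the mixes, each $i\in I$ therefore has $\zeta_i<0$ with probability at most $\exp(-K\delta/(6B))$. Since $K\delta\ge n^{3/16}$, a union bound proves the second claim. □

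**Proof of Theorem 4.1.** Let $\mathcal G$ be generated by the pilot sample and all the mixes. The set $I$, the groups, the $\zeta_i$ and the event in Lemma A.5 are $\mathcal G$-measurable. We work on that event. Given $\mathcal G$, the $U_i$ with $i>n_0$ are independent with distribution $F$.

There are at most $L+1\le3\delta^{-1/4}\le3n^{1/64}$ groups. By Hölder's inequality,
$$\sum_v\frac{|I_v|}{n}\,a_{|I_v|}\le\delta^{1/4}\Big(\frac{L+1}{n}\Big)^{1/2}+\Big(\frac{L+1}{n}\Big)^{3/4}=o(n^{-1/2}).$$
Applying Lemma A.4 to each group, conditionally on $\mathcal G$, gives
$$D=\frac1n\sum_{i\in I}\big[1\{U_i\le v_i\}-F(v_i)\big]-\frac1n\sum_{i\in I}\Big[S_I(U_i)-\int S_I\,dF\Big]+o_p(n^{-1/2}).\tag{A.2}$$

Lemma A.1, applied to the pilot sample, gives $\check\theta-\theta=o_p(1)$. The number rounded in step [3] is $b_i+\zeta_i+\theta-\check\theta$. Also, $F$ is Lipschitz with constant $B$ and vanishes on $(-\infty,0]$, and Markov's inequality gives $1-F(L\eta)\le B\eta$. Hence
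$$\xi_n:=\max_{i\in I}|F(v_i)-F(b_i)|\le B(2\eta+\delta+|\check\theta-\theta|)=o_p(1).$$
Replacing $v_i$ by $b_i$ changes the first term of (A.2) by a quantity with conditional mean zero and conditional variance at most $\xi_n/n$.

Let $S_n(u)=n^{-1}\sum_{i\le n}1\{u\le b_i\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality and Lemma A.5,
$$\int|S_I-S|\,dF\le\xi_n+\frac{n-|I|}{n}+\sup|S_n-S|=o_p(1).\tag{A.3}$$
Replacing $S_I$ by $S$ thus changes the second term of (A.2) by a quantity with conditional mean zero and conditional variance $o_p(1/n)$.

Both sums may now be extended to all $i\le n$. The added terms are bounded and centered. Those from the pilot sample have total variance $O(n_0/n^2)$. The others have conditional mean zero and total conditional variance $O((n-|I|)/n^2)$. We obtain
$$D=\frac1n\sum_{i=1}^n\big[1\{U_i\le b_i\}-F(b_i)-S(U_i)+\tau\big]+o_p(n^{-1/2}).$$
In particular $D=O_p(n^{-1/2})$, so $\bar D=D$ with probability tending to one. Since $\widehat G(\theta)=n^{-1}\sum_i1\{U_i\le b_i\}$, Lemma A.1 with $\tau_n=\tau+\bar D$ gives the stated expansion.

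Its summands are bounded and have variance $V$. By Corollary 4.1, whose proof does not use this theorem, $V$ is bounded away from zero. The Lindeberg theorem completes the proof. □

The two lower bounds use the van Trees inequality (Gill and Levit, 1995), in the following form. Suppose a model is smooth in $h\in[-H,H]$ and has Fisher information at most $\mathcal I$. If $h$ has prior density $H^{-1}\cos^2(\pi h/2H)$, then every estimator satisfies $E(\widehat h-h)^2\ge(\mathcal I+\pi^2/H^2)^{-1}$.

**Lemma A.6.** *Let $\theta_0$, $\kappa\ne0$ and $\mathcal I>0$ be constants. Suppose that for every $H$ and all large $n$ there are priors $\Pi_{n,h}$ on populations and laws $\mathbb L_{n,h}$ for the sample, indexed by $|h|\le H$, such that:*

*(a) the family $\mathbb L_{n,h}$ is smooth in $h$, with Fisher information at most $\mathcal I+o(1)$ uniformly in $h$;*

*(b) for each $h$, $\Pi_{n,h}(\mathcal C_n)\to1$, and the total variation distance between $\int P^n\,\Pi_{n,h}(dP)$ and $\mathbb L_{n,h}$ tends to zero;*

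*(c) for each $h$, $\sqrt n(\theta(P)-\theta_0)\to\kappa h$ in $\Pi_{n,h}$-probability.*

*Then $\mathcal R(\mathcal C)\ge\kappa^2/\mathcal I$.*

*Proof.* Give $h$ the prior above and take $M=4\kappa^2H^2$. For an estimator $\theta^*$, let $\widehat h$ be the point of $[-H,H]$ nearest to $\sqrt n(\theta^*-\theta_0)/\kappa$. Then
$$\min\{M,(\sqrt n(\theta^*-\theta_0)-\kappa h)^2\}\ge\kappa^2(\widehat h-h)^2 .$$
The function $x\mapsto\min\{M,x^2\}$ is bounded and Lipschitz. By (b), (c) and dominated convergence, the maximum risk over $\mathcal C_n$ is at least $\kappa^2E(\widehat h-h)^2-o(1)$, uniformly in $\theta^*$, where the sample is drawn from $\mathbb L_{n,h}$. Apply the van Trees inequality and let $H\to\infty$. □

**Proof of Theorem 4.2.** The two factors in the density have mean one and depend on $W$ and $U$ separately, so Assumption 3.1 is preserved. They converge uniformly to one, and the variation of the second tends to zero. Assumption 3.2 therefore holds for the right-continuous version of the perturbed density, with a larger constant.

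The ratio of the perturbed $g$ to the original converges uniformly to one. Hence the perturbed quantile converges to $\theta$, Assumption 3.3 holds with a larger constant, and the perturbed $g(\theta)$ converges to its value at $P_0$. So does $V$, since
$$V=EF(b)^2+EF(\min\{b,b'\})-2\tau^2,$$
with $b'$ an independent copy of $b$. Assumption 3.4 is immediate. Theorem 4.1, applied to arbitrary sequences $P_n\in\mathcal C_n$, shows that the limiting maximum risk of $\widetilde\theta$ is at most $V/g(\theta)^2$.

For the lower bound, let $\Pi_{n,h}$ be the point mass at the population with parameter $h$, and let $\mathbb L_{n,h}$ be the law of its sample. The Fisher information converges to $V$, uniformly for bounded $h$. The perturbed survival function of $Q$ is
$$G(t)+\frac h{\sqrt n}E\big[1\{Q\ge t\}\,(F(b)+S(U)-2\tau)\big]+O(1/n).$$
The expectation is continuous in $t$. At $t=\theta$ it equals $V$, because $E[1\{U\le b\}\mid W]=F(b)$ and $E[1\{U\le b\}\mid U]=S(U)$. Thus Lemma A.6 applies with $\theta_0=\theta$, $\kappa=V/g(\theta)$ and $\mathcal I=V$. □

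**Proof of Corollary 4.1.** We include the short argument for the Birnbaum–Klose bounds. The three terms of
$$1\{U\le b\}-\tau=[F(b)-\tau]+[S(U)-\tau]+[1\{U\le b\}-F(b)-S(U)+\tau]\tag{A.4}$$
are orthogonal, so $V\le\tau(1-\tau)$.

Write $U$ as a non-decreasing function of $s$ and $b$ as a non-increasing function of $t$, with $(s,t)$ uniform on the unit square. The set $A=\{U\le b\}$ has area $\tau$. Its sections are intervals starting at zero, of lengths $F(b)$ and $S(U)$. Therefore
$$V+2\tau^2=2\iint_A(s+t)\,ds\,dt .$$
Among sets of area $\tau\le1/2$, the integral is smallest for the triangle $s+t\le\sqrt{2\tau}$. This gives the value (3.1). □

**Proof of Theorem 4.3.** *Construction.* Let $F(u)=1-e^{-u}$ for $u\ge0$. By continuity there is $a>0$ with $(a-1+e^{-a})/(1+a)=\tau$. Put $\Lambda=1+a$ and $m=\lfloor(d_n-1)/2\rfloor$. Choose an integer $A$, depending only on $c_0$, such that $N=(A+1)^m\ge n^3$ for large $n$. For $k\in\{0,\dots,A\}^m$, define
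$$y_k=\Lambda\,(0,\ k_1,\dots,k_m,\ A-k_1,\dots,A-k_m),$$
appending a zero if needed to reach dimension $d_n$. For $s=(s_k)\in[-1,a]^N$, let
$$\mathcal P_s=\bigcup_k\{z:z\le y_k+s_k\mathbf 1\}.$$
If $k\ne k'$, some coordinate of $y_k$ exceeds the same coordinate of $y_{k'}$ by at least $\Lambda$. Hence $y_k+(s_k+t)\mathbf 1\notin\mathcal P_s$ for $t>0$, so $y_k+s_k\mathbf 1$ lies on the frontier.

Draw $k$ uniformly and $U\sim F$ independently, and set $Z=y_k+(s_k-U)\mathbf 1$. Then $U$ is the true inefficiency. The mix depends only on $k$ and has norm at most $A\Lambda$. This proves (i). With $z_0=0$, we have $Q=s_k-U$.

Let $\pi_0$ be the uniform density on $[-1,a]$. Let $\mathcal C_n$ contain the populations for which the empirical distribution of $(s_k)$ is within $n^{-1/4}$ of $\pi_0$ in Kolmogorov distance. Let $g_0$ and $G_0$ be the density and survival function of $s-U$ for a scalar $s\sim\pi_0$. Then $G_0(0)=\tau$, and
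$$g_0(t)=(1-e^{t-a})/\Lambda\quad\text{for }t\in[-1,a].$$
Put $g_*=g_0(0)>0$.

Because $F$ and $f$ have bounded variation, $G$ and $g$ converge to $G_0$ and $g_0$, uniformly in $t$ and over $\mathcal C_n$. So $\theta\to0$, Assumption 3.3 holds, and $g(\theta)\to g_*$. Also $V$ converges to the value $V_*$ of (2.2) for $b\sim\pi_0$.

If $V_*$ equaled $\tau(1-\tau)$, the last term of (A.4) would vanish almost surely. Then $1\{U\le b\}-1\{U\le b'\}$ would be almost surely constant in $U$, for almost all pairs $b,b'$. This is false when $0<b'<b$. So $V_*<\tau(1-\tau)$, which proves (ii).

*Upper bound.* Lemma A.1 does not use Assumption 3.4. It shows that the limiting maximum risk of the WW estimator is at most $\tau(1-\tau)/g_*^2$.

*Lower bound.* Let $\chi$ be a nonzero smooth function whose derivative has compact support in $(-1,a)$, with $\int\chi g_0=0$. Since $g_0-g_0'=\pi_0$ almost everywhere, we may define
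$$g_h=g_0\,(1+h\chi/\sqrt n),\qquad \pi_h=g_h-g_h'=\pi_0+\frac h{\sqrt n}(\pi_0\chi-g_0\chi').$$
For bounded $h$ and large $n$, $\pi_h$ is a probability density on $[-1,a]$. If $s\sim\pi_h$, then $s-U$ has density
$$\int_t^\infty\pi_h(s)e^{t-s}\,ds=g_h(t).$$

Let $\Pi_{n,h}$ draw the $s_k$ independently from $\pi_h$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Pi_{n,h}(\mathcal C_n)\to1$. Let $\mathbb L_{n,h}$ be the law of $n$ independent copies of $y_k+Q\mathbf 1$, with $k$ uniform and $Q\sim g_h$ independent of $k$. Its Fisher information converges to $\mathcal I=\int\chi^2g_0$, uniformly for bounded $h$.

Given that the $n$ labels $k$ are distinct, the sample has the same law under the mixture as under $\mathbb L_{n,h}$. The total variation distance between the two is thus at most $n^2/N\to0$.

For fixed $x$, the quantity $G(x/\sqrt n)=N^{-1}\sum_kF(s_k-x/\sqrt n)$ has prior variance at most $1/N$. Its prior mean is
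$$\int_{x/\sqrt n}^\infty g_h=\tau+\frac1{\sqrt n}\Big(h\int_0^\infty\chi g_0-g_*x\Big)+o(n^{-1/2}).$$
Since $G$ is monotone, condition (c) of Lemma A.6 holds with $\theta_0=0$ and $\kappa=g_*^{-1}\int_0^\infty\chi g_0$. Hence
$$\mathcal R(\mathcal C)\ge\frac{\big(\int_0^\infty\chi g_0\big)^2}{g_*^2\int\chi^2g_0}.$$
Let $\chi$ approach $1\{t\ge0\}-\tau$ in $L^2(g_0)$. The right side tends to $\tau(1-\tau)/g_*^2$, which proves (iii). □

**Proof of Corollary 4.2.** (i) Work on the event of Lemma A.5. There $\widehat F_I$ lies between the empirical distribution function of $(U_i)_{i\in I}$ and its shift by $\delta$, so $\sup|\widehat F_I-F|=o_p(1)$. Also
$$E\big[\,|S_I(R_i)-S(U_i)|\ \big|\ \mathcal G\big]\le B\delta+\int|S_I-S|\,dF .$$
Together with $\xi_n=o_p(1)$, (A.3) and the law of large numbers, this gives $\widehat V-V=o_p(1)$. By Lemma A.1, the endpoints of the interval are
$$\widetilde\theta\mp x\sqrt{V/n}\,/g(\theta)+o_p(n^{-1/2}).$$
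Theorem 4.1 now gives the coverage.

(ii) By Lemma A.5, $|J|/n$ and $|I\setminus J|/n$ are bounded away from zero in probability. Lemma A.4, applied given $\mathcal G$, shows that $\Delta_J=e_J^0-e_I^0+o_p(n^{-1/2})$ uniformly. Moreover
$$e_J^0-e_I^0=(1-|J|/|I|)\,(e_J^0-e_{I\setminus J}^0).$$
The last factor is the difference between the empirical distribution functions of the true inefficiencies in the two sets. Given $\mathcal G$, these are independent samples from the same continuous distribution, and the claim follows. □
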